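# Distributed SGD with Reverse Experience Replay Is Statistically Efficient for LTI System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a linear time-invariant (LTI) system from streaming data is a basic task in control. For $m$ networked agents, each observing $T$ transitions in dimension $d$, Chang and Shahrampour proposed distributed stochastic gradient descent with reverse experience replay (DSGD-RER). Their error bound requires $d=O(\log T)$ and $\Theta(\log T)$ communication rounds per sample. It also contains a term of order $\sqrt{\log T/T}$ that does not decrease with $m$. We show that the same updates, with a different output rule, are statistically efficient in finite time. Up to a negligible remainder, the error of every agent is a martingale whose covariance is at most $1+\varepsilon$ times the asymptotic covariance of least squares on all $mT$ samples. For Gaussian noise, this comparison holds in every norm and is matched by a lower bound for all estimators. The required horizon is nearly linear in $d$ and in the mixing time, and logarithmically many communication rounds in total suffice.

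## I. Introduction

System identification recovers the parameters of a dynamical system from its trajectories. For LTI systems, the reference method is ordinary least squares (OLS), whose worst-case finite-time error is well understood [3]–[5].

When the data arrive as a stream, it is natural to use stochastic gradient descent (SGD), but temporal dependence biases its iterates. Jain et al. [2] removed this bias by replaying buffers of data backward (SGD-RER). Chang and Shahrampour [1] extended the method to agents that exchange only their estimates (DSGD-RER). One term of their bound improves with the network size $m$, but the bound as a whole stays at the single-agent order.

In this paper, we prove that DSGD-RER, with all late iterates averaged and one final consensus phase, attains the optimal error for the pooled data, including its constant. The guarantee holds for every connected network, every dimension and every stable system. The agents may communicate once per sample, or only after the last sample. For sufficiently large networks, we also obtain a guarantee without stability.

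**Related Work:** For one agent, [2] proves a spectral-norm error of order $\sqrt{\sigma_{\max}(\Sigma)(d+\log T)/(T\sigma_{\min}(G))}$, where $\Sigma$ and $G$ are the noise and state covariances. Iterate averaging [7] for Markovian linear stochastic approximation has instance-dependent guarantees in Euclidean norm for a single chain [8], [9]. With independent regressors, [10] studies consensus on least-squares statistics and [11] studies averaging of local SGD runs.

The sharpest offline bounds we know are those of Zhou and Tu [6]. They show that worst-case bounds can overstate the squared error by a factor of $d$. They also prove that OLS on $m$ trajectories matches its central limit theorem up to a constant in Frobenius norm, and up to polylogarithmic factors in $d$ in spectral norm. Our estimator replaces the first factor by $1+\varepsilon$ for sub-Gaussian noise, and the second by $1+\varepsilon$ for Gaussian noise. To our knowledge, such a guarantee at a sample size nearly linear in $d$ is new even for offline estimators. For non-Gaussian noise, our spectral bound has no $\log d$ factor, but it contains the sub-Gaussian constant, which the leading term in [6] avoids. Lower bounds with sharp constants for quadratic loss appear in [12].

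Several tools are borrowed. The reversed martingale and the coupled process come from [2], and predictable weights of a similar kind are used for debiasing in [13], [14]. Energy identities for this recursion go back to the analysis of LMS filters [15]. We also use triangular truncation as in [16], the quadratic-form techniques of [17], [18], and the variational argument of [19]. The main new step is Lemma 5, a deterministic comparison between the noise weights of DSGD-RER and those of blockwise OLS.

## II. Problem Formulation

### A. Notation

| Symbol | Meaning |
|---|---|
| $[m]$ | $\{1,\dots,m\}$ |
| $\sigma_{\max},\ \sigma_{\min},\ \rho$ | Extreme singular values and spectral radius |
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_F$ | Euclidean or spectral norm, and Frobenius norm |
| $\preceq,\ \otimes$ | Semidefinite order and Kronecker product |
| $\Omega$ | A $d\times d$ matrix of independent standard Gaussians |
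| $c,\ C,\ C',\ C_1$ | Positive universal constants |

### B. Distributed Online System Identification

Agent $k\in[m]$ observes
$$x^k_{t+1}=Ax^k_t+w^k_t,\qquad 0\le t<T,$$
where $A\in\mathbb R^{d\times d}$ is unknown. The initial states are deterministic. Random ones that are independent of the noise can be handled by conditioning.

**Assumption 1.** $\rho(A)<1$.

**Assumption 2.** The $w^k_t$ are independent, with mean zero and covariance $\Sigma\succ0$, and $\mathrm E\exp\langle y,w^k_t\rangle\le\exp(C_\mu y^\top\Sigma y/2)$ for all $y$.

Necessarily $C_\mu\ge1$. Define
$$\Gamma_j=\sum_{i=0}^{j-1}A^i\Sigma (A^i)^\top,\qquad G=\Gamma_\infty,\qquad \kappa=\sigma_{\max}(G)/\sigma_{\min}(G).$$
Let $t_{\rm mix}$ be the least $j\ge1$ with $A^jG(A^j)^\top\preceq G/4$. Since $G=\Gamma_j+A^jG(A^j)^\top$, we have
$$\|G^{-1/2}A^jG^{1/2}\|\le2^{-\lfloor j/t_{\rm mix}\rfloor},\qquad (1-4^{-\lfloor j/t_{\rm mix}\rfloor})G\preceq\Gamma_j\preceq G. \tag{1}$$
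In particular, $\|A\|\le\sqrt\kappa$.

**Problem Statement:** Each agent takes gradient steps on its own stream and sends only estimates of $A$ to its neighbors. We want every agent to be as accurate as the best estimator that sees all $mT$ transitions.

**Network Structure:** As in [1], a communication round averages estimates according to a symmetric doubly stochastic matrix $P$ with positive diagonal and a connected graph. Thus $\beta:=\|P-\mathbf 1\mathbf 1^\top/m\|<1$.

## III. Algorithm and Theoretical Results

### A. Offline and Online Settings

As $T\to\infty$, the error of OLS on the pooled data is asymptotically distributed as
$$Z:=\Sigma^{1/2}\,\Omega\,G^{-1/2}/\sqrt{mT}$$
(see [6]). This is our benchmark.

The OLS error has the form $\sum w_t^k(z_t^k)^\top$. Its weights $z^k_t$ are small, but they depend on future noise. Reverse replay produces weights that are predictable in a suitable order. We show that they are also almost as small as the OLS weights.

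### B. Distributed SGD with Reverse Experience Replay

> **Algorithm 1.** Inputs: step size $\gamma$, buffer size $B$, gap $u$, rounds per update $\tau\ge0$, averaging length $n$, and final rounds $K$. Write $S=B+u$, $T=NS$ and $M=NB$.
>
> 1. Every agent sets $A_k=0$.
> 2. For $t=0,\dots,N-1$ and $i=S-1,S-2,\dots,u$, every agent performs
> $$A_k^*=A_k-\gamma(A_kx^k_{tS+i}-x^k_{tS+i+1})(x^k_{tS+i})^\top,\qquad A_k\leftarrow\sum_j[P^\tau]_{jk}A_j^*.$$
> 3. Using a running sum, agent $k$ forms the mean $\bar A_k$ of the last $n$ of its $M$ iterates.
> 4. Agent $k$ outputs $\hat A_k=\sum_j[P^K]_{jk}\bar A_j$.

**Averaged Iterate:** Steps 1 and 2 are those of [1], with $2\gamma$ renamed $\gamma$. The output in [1] averages one iterate from every buffer. Here we drop an initial segment, average every later iterate, and add step 4. The total number of communication rounds is $\tau M+K$.

**Coupled Process:** For the analysis, we restart the system from zero in each buffer:
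$$\tilde x^{k,t}_0=0,\qquad \tilde x^{k,t}_{i+1}=A\tilde x^{k,t}_i+w^k_{tS+i}\quad(0\le i<S).$$
Different buffers are then independent, and $x^k_{tS+i}=\tilde x^{k,t}_i+A^ix^k_{tS}$.

### C. Theoretical Guarantee

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1/4]$, and put $L=\log(mT/\delta)$. For $\tau\ge1$, let $m_\tau=m$ and $\chi=\beta^\tau/(1-\beta^\tau)$. For $\tau=0$, let $m_\tau=1$ and $\chi=0$. With $C$ a sufficiently large universal constant, define
$$\ell=\Big\lceil\frac{C\,C_\mu^2\,t_{\rm mix}(d+L)}{\varepsilon^2m_\tau}\Big\rceil,\qquad \omega=\ell\log(2\ell)+C_\mu(d+L)\chi .$$

**Theorem 1.** *Let Assumptions 1–2 hold and $\max_k\|G^{-1/2}x_0^k\|\le mT/\delta$. Choose the hyper-parameters so that*

1. $u\ge Ct_{\rm mix}L$, $\ B\ge8u/\varepsilon$, *and* $n=M-\lfloor\varepsilon T/8\rfloor$;
2. $\dfrac{CL}{\varepsilon T\sigma_{\min}(G)}\le\gamma\le\dfrac{\sqrt\varepsilon}{C\omega\,\sigma_{\max}(G)}$;
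3. $K\ge CL/(1-\beta)$.

*Let $V=(1+\varepsilon)G^{-1}/(mT)$. There is a random matrix $\Xi$ such that, with probability at least $1-\delta$,*
$$\max_k\|\hat A_k-A-\Xi\|\le\Big(\frac{\delta}{mT}\Big)^2, \tag{2}$$
*and the following statements hold.*

*(a) $\mathrm E\,\Xi=0$ and $\mathrm{Cov}(\mathrm{vec}\,\Xi)\preceq V\otimes\Sigma$.*

*(b) If the noise is Gaussian, then $\mathrm Ef(\Xi)\le\mathrm Ef(\Sigma^{1/2}\Omega V^{1/2})$ for every convex function $f$.*

*(c) With probability at least $1-2\delta$,*
$$\max_k\|\hat A_k-A\|\le2\sqrt{C_\mu\Big(\mathrm{tr}(\Sigma)\|V\|+\|\Sigma\|\,\mathrm{tr}(V)+2\|\Sigma\|\|V\|\log\tfrac1\delta\Big)}+\Big(\frac{\delta}{mT}\Big)^2. \tag{3}$$

Note that $\Sigma^{1/2}\Omega V^{1/2}=\sqrt{1+\varepsilon}\,Z$, and that $V\otimes\Sigma$ is the covariance of this matrix.

**Remark 1.** The first term of (3) is at most
$$4\sqrt{\frac{C_\mu\sigma_{\max}(\Sigma)(d+\log(1/\delta))}{mT\sigma_{\min}(G)}},$$
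so the entire bound decreases at least as fast as $1/\sqrt m$. Theorem 1 of [1] contains the additional term $\zeta\|A_0-A\|/N$. Under the parameters of that theorem, this term is of order $\|A\|\sqrt{\log T/T}$ for every $m$. We also remove its restrictions $d=O(\log T)$, $\|A\|<1$ and $\tau=\Theta(\log T)$. Unlike in [1], [2], the step size need not shrink with $B$.

**Remark 2.** The setup is feasible once $T\ge C'(t_{\rm mix}L/\varepsilon+\varepsilon^{-3/2}\kappa L\omega)$. For fixed $\varepsilon$ and $C_\mu$, this gives the following requirements.

| Communication | Horizon, up to logarithms | Total rounds |
|---|---|---|
| $\tau=1$ | $t_{\rm mix}+\kappa\big(1+\frac{d\,t_{\rm mix}}m+\frac{d\beta}{1-\beta}\big)$ | at most $T+O\big(\frac L{1-\beta}\big)$ |
| $\tau=0$ | $\kappa\,d\,t_{\rm mix}$ | $O\big(\frac L{1-\beta}\big)$ |

By comparison, [1] uses order $T\log T$ rounds. Communicating during learning can shorten the horizon, but it is not needed for the optimal error. For a fixed system and large $T$, the second row allows $m$ up to $\exp(T^a)$ for any $a<1/2$. Averaging local OLS estimates stops helping at $m\approx T$ in general, because OLS has a bias of order $1/T$ [20].

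The constant in (b) is optimal.

**Theorem 2.** *Let Assumption 1 hold, with Gaussian noise and $x_0^k=0$. Put $D=d+\log(1/\varepsilon)$, suppose that $mT\ge Ct_{\rm mix}^2D/\varepsilon^3$, and let*
$$\mathcal B=\Big\{A':\|\Sigma^{-1/2}(A'-A)G^{1/2}\|\le C_1\sqrt{D/(\varepsilon mT)}\Big\}.$$
*For every norm $f$ and every estimator $\hat A$ based on all the data,*
$$\sup_{A'\in\mathcal B}\mathrm E_{A'}f(\hat A-A')\ge(1-\varepsilon)\,\mathrm Ef(Z).$$

**Remark 3.** To compare expected errors, take $\delta=(mT)^{-3}$ and replace $\hat A_k$ by $0$ whenever $\|\hat A_k\|>T$. The setup forces $\|A\|\le T/2$, so this never increases the spectral error and caps it at $2T$. For Gaussian noise, Theorem 1 then gives
$$\mathrm E\|\hat A_k-A\|\le\sqrt{1+\varepsilon}\;\mathrm E\|Z\|+3(mT)^{-2}.$$
The last term is negligible. Indeed, (1) with $j=t_{\rm mix}$ implies $\|\Sigma\|\|G^{-1}\|\ge3/(4t_{\rm mix})$, so $\mathrm E\|Z\|\ge c\,(mTt_{\rm mix})^{-1/2}$.

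A large network can take the place of stability, at the price of one long buffer.

**Theorem 3.** *Let Assumption 2 hold, $x_0^k=0$, $\tau\ge1$ and $m\ge CC_\mu^2(d+L)$. Take $u=B=T/2$, $n=T/4$, $K\ge CL/(1-\beta)$ and*
$$\frac{CL}{T\sigma_{\min}(\Gamma_{T/2})}\le\gamma\le\frac1{C(1+C_\mu(d+L)\chi)\,\sigma_{\max}(\Gamma_T)}.$$
*Then (2) and (a)–(c) hold with $V=5\,\Gamma_{T/2}^{-1}/(mT)$.*

For orthogonal $A$ and $\Sigma=I$, such a step size exists once $T\ge C'L(1+C_\mu(d+L)\chi)$. The error is then of order $T^{-1}\sqrt{C_\mu(d+\log(1/\delta))/m}$.

Finally, in the centralized setting of [6], whitening makes the dependence of the horizon on $\kappa$ logarithmic.

**Corollary 4.** *Let Assumptions 1–2 hold and $x_0^k=0$, with all data at one site. Define $\ell$ using $m_\tau=m$ and $L=\log(\kappa mT/\delta)$. If*
$$T\ge C'\big(t_{\rm mix}L/\varepsilon+\varepsilon^{-3/2}L\,\ell\log(2\ell)\big),$$
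*then Algorithm 1, run on empirically whitened states, gives an estimator satisfying (2) and (a)–(c) with $V=(1+\varepsilon)G^{-1}/(mT)$.*

## IV. Numerical Example

We evaluate the guarantee on the test system of [1]. This is a calculation, and no simulation is reported. There $d=5$, the noise is standard Gaussian, and $A$ is symmetric with eigenvalues $0.9,0.9,0.3,0.3,0.3$. Hence $G^{-1}=I-A^2$, $\mathrm{tr}(G^{-1})=3.11$, $\kappa\approx4.8$ and $t_{\rm mix}=7$. Theorem 1(a) gives
$$\mathrm E\|\Xi\|_F^2\le(1+\varepsilon)\,\frac{15.55}{mT}.$$
This value is the same for the cycle and the complete graph. The topology affects only the admissible step size, the required horizon and the number of final rounds.

## V. Conclusion

With a modified output rule, DSGD-RER attains the instance-optimal error for the pooled data up to a factor $1+\varepsilon$, using logarithmically many communication rounds. The tuning requires bounds on $t_{\rm mix}$, $C_\mu$, $\beta$ and the spectrum of $G$, and we do not claim that the horizon conditions are optimal. Adaptive tuning and nonlinear dynamics are natural next steps.

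## VI. Appendix

### A. Notations and Proof Sketch

Number the $M$ updates backward, so that $s=1$ is the last one performed. Increasing $s$ runs through the buffers from last to first, and forward in time within each buffer. Let $\tilde x_s^k$ and $w_s^k$ be the coupled regressor and the noise of update $s$. Define
$$X_s=\mathrm{diag}(\tilde x^1_s,\dots,\tilde x_s^m)\in\mathbb R^{md\times m},\qquad W_s=[w_s^1,\dots,w_s^m],\qquad \bar P=P^\tau\otimes I_d,$$
$$J=\frac{\mathbf 1\otimes I_d}{\sqrt m},\qquad U_s=J^\top X_s,\qquad H_{\mathcal I}=\sum_{s\in\mathcal I}U_sU_s^\top=\frac1m\sum_{s\in\mathcal I}\sum_k\tilde x_s^k(\tilde x_s^k)^\top,$$
$$\Phi_{s,s}=\bar P,\qquad\Phi_{j+1,s}=\bar P(I-\gamma X_jX_j^\top)\Phi_{j,s},\qquad Y_j=\gamma X_j^\top\sum_{s\le\min(j,n)}\Phi_{j,s}J .$$
Let $X_s^+\in\mathbb R^{d\times m}$ have columns $A\tilde x_s^k+w_s^k$.

Write $\mathcal A_s=[A_1,\dots,A_m]$ for the iterates after update $s$, and $A^{\rm avg}=\frac1m\sum_k\bar A_k$. Let $\tilde{\mathcal A}_s$ and $\tilde A^{\rm avg}$ be the same quantities computed from the coupled data. Then
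$$\tilde{\mathcal A}_s=\big[\tilde{\mathcal A}_{s+1}(I-\gamma X_sX_s^\top)+\gamma X_s^+X_s^\top\big]\bar P,\qquad\tilde{\mathcal A}_{M+1}=0. \tag{4}$$
The error $\tilde{\mathcal A}_s-\sqrt m AJ^\top$ obeys the same recursion with $W_s$ in place of $X_s^+$. Unrolling it, and using $J^\top\bar P=J^\top$ and $\tilde A^{\rm avg}=\frac1{n\sqrt m}\sum_{s\le n}\tilde{\mathcal A}_sJ$, we obtain
$$\tilde A^{\rm avg}-A=\underbrace{\frac1{n\sqrt m}\sum_{j=1}^MW_jY_j}_{E^{\rm var}}-\underbrace{\frac An\sum_{s=1}^nJ^\top\Phi_{M+1,s}J}_{E^{\rm bias}}. \tag{5}$$

Call an interval $\mathcal I\subseteq[M]$ a *block* if $\ell\le|\mathcal I|<2\ell$. Every interval of length at least $\ell$ can be partitioned into blocks. Given $F\succ0$, $R>0$ and $0<\theta\le1/4$, call the data *regular* if

- **(R1)** $H_{\mathcal I}\succeq|\mathcal I|F$ for every block;
- **(R2)** $\gamma(1+\lceil\log_2|\mathcal I|\rceil)\|H_{\mathcal I}\|\le\theta$ for every block;
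- **(R3)** every coupled state has squared norm at most $R$, and $\gamma R\chi\le\theta$.

For $\tau=0$, we require these conditions of each agent, viewed as a one-node network.

For regular data and $n\ge\ell$, Lemmas 5 and 6 give the deterministic bounds
$$\sum_jY_j^\top Y_j\preceq(1+3\theta^2)^2nF^{-1}, \tag{6}$$
$$\|\Phi_{j,s}\|\le2\quad(j\ge s),\qquad\|J^\top\Phi_{j,s}J\|\le e^{-\gamma\sigma_{\min}(F)(j-s)/8}\quad(j-s\ge\ell). \tag{7}$$
Lemma 7 shows that the data are regular with high probability. Lemma 8 turns (6) into statements (a)–(c), and (7) makes all other terms negligible.

### B. Proof of the Main Theorem

Throughout, $C$ is large enough, and we use $e^L\ge4mT$. Set
$$F=(1-\varepsilon/16)G,\qquad\theta=\sqrt\varepsilon/10,\qquad R_0=8C_\mu(d+L),\qquad R=R_0\,\sigma_{\max}(G).$$
Condition 2 implies $\varepsilon T\ge C^2\kappa L\omega$. Together with condition 1 and the definition of $\ell$, it yields
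$$\kappa\le T,\quad \varepsilon^{-1}\le T,\quad\gamma R\le m,\quad n\ge(1-\tfrac\varepsilon4)T,\quad\min(n,M-n)\ge\tfrac{\varepsilon T}{16}\ge\ell. \tag{8}$$

Let $\mathcal D$ be the event that every coupled state satisfies $\|G^{-1/2}\tilde x\|^2\le R_0$ and that every block satisfies
$$\|G^{-1/2}(H_{\mathcal I}-\mathrm EH_{\mathcal I})G^{-1/2}\|\le\varepsilon|\mathcal I|/32,$$
the latter for each agent separately if $\tau=0$.

By Lemma 7(i) with $Q=I/(4C_\mu)$, each of the $mT$ state conditions fails with probability at most $e^{d/2-2(d+L)}\le e^{-2L}$. By Lemma 7(ii), each of the at most $mT^2$ block conditions fails with probability at most $e^{-3L}$. Hence $\Pr(\mathcal D)\ge1-\delta$.

By (1), (8) and condition 1, we have $(1-\varepsilon/32)|\mathcal I|G\preceq\mathrm EH_{\mathcal I}\preceq|\mathcal I|G$. On $\mathcal D$, therefore, $|\mathcal I|F\preceq H_{\mathcal I}\preceq2|\mathcal I|G$. This gives (R1), and the upper bound on $\gamma$ gives (R2) and (R3). So (6) and (7) hold on $\mathcal D$. We now bound the four terms of
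$$\hat A_k-A=(A^{\rm avg}-\tilde A^{\rm avg})+(\hat A_k-A^{\rm avg})+E^{\rm var}-E^{\rm bias}$$
on this event.

**(I) The term $A^{\rm avg}-\tilde A^{\rm avg}$.** By (1), $\|G^{-1/2}x^k_{(t+1)S}\|\le\|G^{-1/2}x^k_{tS}\|+\sqrt{R_0}$, so all these norms are at most $2e^L\sqrt{R_0}$. Every state used by the algorithm is therefore within $\varrho\sqrt R$ of its coupled version, where
$$\varrho=2e^L\,2^{-\lfloor u/t_{\rm mix}\rfloor}\le e^{-8L}.$$
Unrolling (4) gives $\tilde{\mathcal A}_s=\gamma\sum_{j\ge s}X_j^+X_j^\top\Phi_{j,s}$. By (7) and (8), $\|\tilde{\mathcal A}_s\|\le2T\gamma R\sqrt m\le e^{2L}$.

Let primes denote matrices built from the actual states. Subtracting the two recursions gives $\mathcal A_s-\tilde{\mathcal A}_s=\sum_{j\ge s}\Delta_j\Phi_{j,s}$, where
$$\Delta_j=\gamma\mathcal A_{j+1}\big(X_jX_j^\top-X_j'(X_j')^\top\big)+\gamma\big((X_j^+)'(X_j')^\top-X_j^+X_j^\top\big).$$
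We have $\|\Delta_j\|\le3\varrho\gamma R(\|\mathcal A_{j+1}\|+\sqrt m)$. Thus $\eta=\max_s\|\mathcal A_s-\tilde{\mathcal A}_s\|$ satisfies
$$\eta\le6\varrho\, mT(\eta+2e^{2L})\le2e^{-7L}(\eta+2e^{2L}).$$
It follows that $\|A^{\rm avg}-\tilde A^{\rm avg}\|\le\eta\le e^{-3L}$.

**(II) The term $\hat A_k-A^{\rm avg}$.** Since $\|P^K-\mathbf 1\mathbf 1^\top/m\|=\beta^K$, step (I) and condition 3 give
$$\|\hat A_k-A^{\rm avg}\|\le\beta^K\max_s\|\mathcal A_s\|\le2e^{(2-C)L}\le e^{-3L}.$$

**(III) The term $E^{\rm var}$.** List all noise vectors as $w_1,w_2,\dots$, taking the buffers from last to first, time forward within a buffer, and agents in any fixed order at each time. Then $E^{\rm var}=\sum_iw_iz_i^\top$. Here $z_i^\top$ is the corresponding row of $Y_j/(n\sqrt m)$, and $z_i=0$ for noise in a gap.

The matrix $Y_j$ depends only on $X_1,\dots,X_j$, which depend only on noise listed before $W_j$. Hence $z_i$ is a function of $w_1,\dots,w_{i-1}$. On $\mathcal D$, (6) and (8) give
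$$\sum_iz_iz_i^\top\preceq\frac{(1+0.03\varepsilon)^2}{(1-\varepsilon/16)(1-\varepsilon/4)}\cdot\frac{G^{-1}}{mT}\preceq V.$$

On the whole probability space, define
$$\Xi=\sum_iw_iz_i^\top\,\mathbf 1\Big\{\sum_{i'\le i}z_{i'}z_{i'}^\top\preceq V\Big\}.$$
The truncated weights satisfy the hypotheses of Lemma 8, and $\Xi=E^{\rm var}$ on $\mathcal D$.

**(IV) The term $E^{\rm bias}$.** By (7), (8) and the lower bound on $\gamma$,
$$\|E^{\rm bias}\|\le\sqrt\kappa\,\exp\big(-\gamma\sigma_{\min}(F)\,\varepsilon T/128\big)\le e^{-3L}.$$

Since $3e^{-3L}\le e^{-2L}$, steps (I)–(IV) prove (2). Lemma 8 gives (a) and (b), and together with a union bound it gives (c). ∎

### C. Proofs of the Remaining Results

**Proof of Theorem 2.** Put $p=\varepsilon^2/100$, and draw $A'=A+\Sigma^{1/2}\Omega(\varepsilon mTG/4)^{-1/2}$ independently of the noise. The standard bound $\Pr(\|\Omega\|>2\sqrt d+h)\le e^{-h^2/2}$ shows that $\Pr(A'\notin\mathcal B)\le p/2$ for a large enough $C_1$.

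The log-likelihood is quadratic in $A'$. The posterior of $\mathrm{vec}\,A'$ is therefore Gaussian with covariance $\Lambda^{-1}\otimes\Sigma$, where
$$\Lambda=\frac{\varepsilon mT}4G+\sum_k\sum_{t<T}x_t^k(x_t^k)^\top.$$

We next bound $\Lambda$. Let $\check x_t^k$ be the trajectory of $A$ driven by the same noise, so that
$$x^k_t=\check x^k_t+\sum_{j<t}A^j(A'-A)x^k_{t-1-j}.$$
Let $\mathcal X$ and $\check{\mathcal X}$ have columns $G^{-1/2}x_t^k$ and $G^{-1/2}\check x_t^k$, for $k\in[m]$ and $t<T$. If $A'\in\mathcal B$, then (1) and $\Sigma\preceq G$ give
$$\|\mathcal X\|\le\|\check{\mathcal X}\|+2t_{\rm mix}C_1\sqrt{D/(\varepsilon mT)}\,\|\mathcal X\|\le\|\check{\mathcal X}\|+\tfrac\varepsilon{16}\|\mathcal X\|.$$
Lemma 7(ii), with $N=1$ and $u=0$, gives $\|\check{\mathcal X}\|^2\le(1+\varepsilon/16)mT$ with probability at least $1-p/2$. Hence the event $\mathcal G=\{\Lambda\preceq(1+\varepsilon/2)mTG\}$, which is determined by the data, has probability at least $1-p$.

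Let $Z'=Z/\sqrt{1+\varepsilon/2}$. Given data in $\mathcal G$, the matrix $A'-\hat A$ is distributed as $Z'$ plus an independent matrix. Anderson's inequality [21] states that shifting a centered Gaussian cannot increase the probability of a symmetric convex set. Consequently, for every $h>0$,
$$\Pr\big(f(\hat A-A')>h,\ A'\in\mathcal B\big)\ge\big(\Pr(f(Z')>h)-2p\big)_+.$$
Integrating over $h$ and using Markov's inequality, we find that the supremum in the theorem is at least
$$\mathrm Ef(Z')-\int_0^\infty\min\Big(2p,\frac{\mathrm Ef(Z')^2}{h^2}\Big)dh=\mathrm Ef(Z')-2\sqrt{2p\,\mathrm Ef(Z')^2}.$$

Let $\sigma$ be the Lipschitz constant of $f(Z')$ as a function of $\mathrm{vec}\,\Omega$. The Gaussian Poincaré inequality gives $\mathrm{Var}f(Z')\le\sigma^2$. Since $f$ is a norm, $f(Z')$ dominates the absolute value of an $\mathcal N(0,\sigma^2)$ variable, so $\mathrm Ef(Z')\ge\sigma\sqrt{2/\pi}$. Thus $\mathrm Ef(Z')^2\le3(\mathrm Ef(Z'))^2$, and the last display is at least $(1-\varepsilon/2)\mathrm Ef(Z')\ge(1-\varepsilon)\mathrm Ef(Z)$. ∎

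**Proof of Theorem 3.** There is one buffer and $x_0^k=0$, so the actual and coupled processes coincide. Take
$$\ell=1,\qquad \theta=\tfrac1{10},\qquad F=\tfrac{15}{16}\Gamma_{T/2},\qquad R=R_0\,\sigma_{\max}(\Gamma_T).$$
We have $\Gamma_{T/2}\preceq\mathrm EH_{\{s\}}\preceq\Gamma_T$. By Lemma 7(i) and (iii), with probability at least $1-\delta$ all states have squared norm at most $R$ and $F\preceq H_{\{s\}}\preceq2\Gamma_T$ for all $s$. The data are then regular.

The hypotheses give $\gamma R\le m$, so $\|\mathcal A_s\|\le e^{2L}$ as in step (I). From $A\Gamma_{T/2}A^\top\preceq\Gamma_T$ and the two bounds on $\gamma$, we get $\|A\|^2\le\sigma_{\max}(\Gamma_T)/\sigma_{\min}(\Gamma_{T/2})\le T$. Step (II) is unchanged, and
$$\|E^{\rm bias}\|\le\sqrt T\,e^{-\gamma\sigma_{\min}(F)T/32}\le e^{-3L}.$$
Step (III) applies with the stated $V$, because $1.03^2\cdot\frac{16}{15}\cdot4<5$. ∎

**Proof of Corollary 4.** Let $T_0=\lfloor\varepsilon T/8\rfloor$, and let $\hat G$ be the pooled empirical second moment of the states at times $T_0/2\le t<T_0$. By (1) and Lemma 7, with probability at least $1-\delta/2$,
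$$G/2\preceq\hat G\preceq2G,\qquad \max_k\|G^{-1/2}x_{T_0}^k\|^2\le R_0\le mT.$$
Condition on the data up to time $T_0$, and suppose that this event holds.

The states $\hat G^{-1/2}x^k_t$ follow an LTI system with matrix $\hat G^{-1/2}A\hat G^{1/2}$ and the same $C_\mu$ and $t_{\rm mix}$. Its stationary covariance $G'=\hat G^{-1/2}G\hat G^{-1/2}$ has spectrum in $[1/2,2]$. Apply Theorem 1 to this system with $P=\mathbf 1\mathbf 1^\top/m$, $\tau=N=1$, horizon $T-T_0$, and parameters $\varepsilon/2$ and $\delta/(4\kappa)$. The assumed bound on $T$ makes the setup feasible.

Map the output $\hat A'$ back to $\hat G^{1/2}\hat A'\hat G^{-1/2}$. The remainder grows by a factor of at most $2\sqrt\kappa$, so (2) holds. The truncated weights $z_i'$ of step (III) become $z_i=\hat G^{-1/2}z_i'$, and
$$\sum_i z_iz_i^\top\preceq\frac{1+\varepsilon/2}{m(T-T_0)}G^{-1}\preceq V.$$
Set $z_i=0$ if the initial event fails, and apply Lemma 8. ∎

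## VII. Supplementary Material

### A. Deterministic Bounds for Regular Data

It suffices to prove (6) and (7) for $\tau\ge1$. When $\tau=0$, the matrix $\Phi_{j,s}$ is block diagonal, and $\sum_jY_j^\top Y_j$ and $J^\top\Phi_{j,s}J$ are the averages of their one-node counterparts. The one-node results therefore imply (6) and (7).

Put $b=\beta^\tau$. Consider any sequence $v_{j+1}=\bar P(I-\gamma X_jX_j^\top)v_j+Jf_j$ with $f_j\in\mathbb R^d$, and set
$$a_j=J^\top v_j,\qquad q_j=v_j-Ja_j,\qquad r_j=X_j^\top v_j.$$
Since $\|\bar P-JJ^\top\|=b$ and $\|X_j\|\le\sqrt R$, we have
$$r_j=U_j^\top a_j+X_j^\top q_j,\qquad a_{j+1}=a_j-\gamma U_jr_j+f_j,\qquad\|q_{j+1}\|\le b\big(\|q_j\|+\gamma\sqrt R\|r_j\|\big). \tag{9}$$
Every index lies in a block, so (R2) gives $\gamma\|U_j\|^2\le\theta$.

For a sequence of vectors $e=(e_j)$, write $\|e\|_{\mathcal I}^2=\sum_{j\in\mathcal I}\|e_j\|^2$ and $\|e\|=\|e\|_{[M]}$. We will use the bound
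$$\Big\|\Big(U_j^\top\sum_{i\in\mathcal I,\,i<j}U_ie_i\Big)_j\Big\|_{\mathcal I}\le\lceil\log_2|\mathcal I|\rceil\,\|H_{\mathcal I}\|\,\|e\|_{\mathcal I}. \tag{10}$$
To prove it, note that the Gram matrix $[U_j^\top U_i]_{j,i\in\mathcal I}$ has norm $\|H_{\mathcal I}\|$. Halving $\mathcal I$ recursively writes its strictly lower block-triangular part as a sum of $\lceil\log_2|\mathcal I|\rceil$ matrices. Each consists of submatrices with disjoint rows and disjoint columns, so each has norm at most $\|H_{\mathcal I}\|$.

**Lemma 5.** *If the data are regular and $n\ge\ell$, then (6) holds.*

*Proof.* Fix $y\in\mathbb R^d$ and let $v_j=\gamma\sum_{s\le\min(j,n)}\Phi_{j,s}Jy$. Then $r_j=Y_jy$, and (9) holds with $a_1=\gamma y$, $q_1=0$ and $f_j=\gamma y\,\mathbf 1\{j<n\}$. Hence
$$a_j=\gamma\min(j,n)\,y-\gamma\sum_{i<j}U_ir_i. \tag{11}$$
Also $\|X_j^\top q_j\|\le\gamma R\sum_{i<j}b^{j-i}\|r_i\|$. Young's convolution inequality and (R3) give
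$$\|(X_j^\top q_j)_j\|\le\gamma R\chi\|r\|\le\theta\|r\|. \tag{12}$$

Partition $[n]$ into blocks, and define the blockwise OLS weights
$$r_j^*=|\mathcal I|\,U_j^\top H_{\mathcal I}^{-1}y\quad(j\in\mathcal I),\qquad r_j^*=0\quad(j>n).$$
They satisfy $\sum_{j\in\mathcal I}U_jr_j^*=|\mathcal I|y$ and $\|r^*\|_{\mathcal I}^2=|\mathcal I|^2y^\top H_{\mathcal I}^{-1}y$. By (R1), $\|r^*\|^2\le n\,y^\top F^{-1}y$.

Define $a_j^*$ by (11) with $r^*$ in place of $r$. The contributions of completed blocks cancel. Thus $a_j^*=0$ for $j>n$, and if $j$ is the $h$-th element of the block $\mathcal I$, then
$$a_j^*=\gamma hy-\gamma\sum_{i\in\mathcal I,\,i<j}U_ir_i^*.$$
Since $H_{\mathcal I}\preceq\|H_{\mathcal I}\|^2H_{\mathcal I}^{-1}$, we have $|\mathcal I|\sqrt{y^\top H_{\mathcal I}y}\le\|H_{\mathcal I}\|\|r^*\|_{\mathcal I}$. Combining this with (10) and (R2) gives
$$\|(U_j^\top a_j^*)_j\|_{\mathcal I}\le\gamma(1+\lceil\log_2|\mathcal I|\rceil)\|H_{\mathcal I}\|\|r^*\|_{\mathcal I}\le\theta\|r^*\|_{\mathcal I}.$$
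Together with (12), this shows that $g_j:=U_j^\top a_j^*+X_j^\top q_j$ satisfies $\|g\|\le\theta(\|r\|+\|r^*\|)$.

Now put $e=r-r^*$ and $p_j=a_j-a_j^*$. Then $p_1=0$, $p_{j+1}=p_j-\gamma U_je_j$ and $U_j^\top p_j=r_j-g_j$. Telescoping gives
$$0\le\|p_{M+1}\|^2/\gamma\le-2\langle r-g,e\rangle+\theta\|e\|^2.$$
Substituting $2\langle r,e\rangle=\|r\|^2+\|e\|^2-\|r^*\|^2$, we get
$$\|r\|^2-\|r^*\|^2\le2\|g\|\|e\|-(1-\theta)\|e\|^2\le\frac{\|g\|^2}{1-\theta}\le\frac43\theta^2(\|r\|+\|r^*\|)^2.$$
Hence $\|r\|-\|r^*\|\le\frac43\theta^2(\|r\|+\|r^*\|)$. For $\theta\le1/4$, this implies $\|r\|\le(1+3\theta^2)\|r^*\|$. As $y$ was arbitrary, (6) follows. ∎

**Lemma 6.** *If the data are regular and $M\ge\ell$, then (7) holds.*

*Proof.* Fix a unit vector $v$ and let $v_j=\Phi_{j,s}v$, so that (9) holds with $f_j=0$. Since $b=(1-b)\chi$, convexity of the square gives
$$\|q_{j+1}\|^2\le b\|q_j\|^2+(1-b)\chi^2\gamma^2R\|r_j\|^2. \tag{13}$$
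Thus $\phi_j=R\|q_j\|^2/(1-b)$ satisfies $\phi_{j+1}\le b\phi_j+\theta^2\|r_j\|^2$.

The identity $2\langle U_j^\top a_j,r_j\rangle=\|U_j^\top a_j\|^2+\|r_j\|^2-\|X_j^\top q_j\|^2$ gives
$$\|a_{j+1}\|^2/\gamma\le\|a_j\|^2/\gamma-\|U_j^\top a_j\|^2-(1-\theta)\|r_j\|^2+(1-b)\phi_j.$$
Therefore $\psi_j=\|a_j\|^2/\gamma+2\phi_j$ satisfies
$$\psi_j-\psi_{j+1}\ge\|U_j^\top a_j\|^2+\tfrac12\|r_j\|^2+(1-b)\phi_j. \tag{14}$$

Initially $\|a_s\|\le1$ and $\|q_s\|\le b$, so $\gamma\psi_s\le1+2\theta\le3/2$. By (14), $\|a_j\|^2\le3/2$ and $\gamma\sum_j\|r_j\|^2\le3$. By (13), $\|q_j\|^2\le1+3\theta\le7/4$. Hence $\|v_j\|\le2$, which is the first claim.

For the second claim, let $\lambda=\sigma_{\min}(F)$. Take a block $\mathcal I=[j_0,j_1)$ with $j_0\ge s$, and put $\Delta=\psi_{j_0}-\psi_{j_1}$. For $h,j\in\mathcal I$,
$$a_h=a_j+\gamma\sum_{i\in\mathcal I,\,i<j}U_ir_i-\gamma\sum_{i\in\mathcal I,\,i<h}U_ir_i.$$
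Multiply by $U_j^\top$ and take the norm over $j\in\mathcal I$. By (10), (R2) and (14),
$$\sqrt{a_h^\top H_{\mathcal I}a_h}\le\sqrt\Delta+\theta\sqrt{2\Delta}\le\sqrt{2\Delta}.$$
By (R1), it follows that $\lambda\sum_{h\in\mathcal I}\|a_h\|^2\le2\Delta$.

Conditions (R1)–(R3) also give $\gamma\lambda|\mathcal I|\le\theta$ and $\lambda\le R$. Hence
$$\gamma\lambda\le\gamma Rb+\theta(1-b)\le2\theta(1-b)\le(1-b)/2,$$
and (14) yields $2\gamma\lambda\sum_{h\in\mathcal I}\phi_h\le\Delta$. Since $\psi$ is nonincreasing, adding the two estimates gives $\gamma\lambda|\mathcal I|\psi_{j_1}\le3\Delta$. Therefore
$$\psi_{j_1}\le\frac{\psi_{j_0}}{1+\gamma\lambda|\mathcal I|/3}\le e^{-\gamma\lambda|\mathcal I|/4}\psi_{j_0}.$$
If $v=Jy$ with $\|y\|=1$, then $\gamma\psi_s=1$. Partitioning $[s,j)$ into blocks gives $\|a_j\|^2\le e^{-\gamma\lambda(j-s)/4}$, as required. ∎

### B. Probabilistic Bounds

**Lemma 7.**

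*(i) If $\mathrm Ee^{\langle y,\xi\rangle}\le e^{C_\mu\|y\|^2/2}$ for all $y$ and $0\preceq Q\preceq I/(4C_\mu)$, then $\mathrm Ee^{\xi^\top Q\xi}\le e^{2C_\mu\mathrm{tr}\,Q}$.*

*(ii) Under Assumptions 1–2, for every $u\ge0$, every interval $\mathcal I\subseteq[M]$ and every $\eta\in(0,1]$,*
$$\Pr\big(\|G^{-1/2}(H_{\mathcal I}-\mathrm EH_{\mathcal I})G^{-1/2}\|>\eta|\mathcal I|\big)\le4\cdot9^d\exp\Big(-\frac{c\,\eta^2m|\mathcal I|}{C_\mu^2t_{\rm mix}}\Big).$$

*(iii) If $|\mathcal I|=1$ and $u\ge1$, then (ii) holds without Assumption 1, with $\mathrm EH_{\mathcal I}$ in place of $G$ and $1$ in place of $t_{\rm mix}$.*

*Proof.* (i) For an independent standard Gaussian vector $g$,
$$\mathrm Ee^{\xi^\top Q\xi}=\mathrm Ee^{\sqrt2g^\top Q^{1/2}\xi}\le\mathrm Ee^{C_\mu g^\top Qg}=\det(I-2C_\mu Q)^{-1/2}\le e^{2C_\mu\mathrm{tr}\,Q}.$$

(ii) Fix $y$ with $y^\top Gy=1$, and stack the whitened noise vectors $\xi_i=\Sigma^{-1/2}w_i$ into a vector $\xi$. The vector $\zeta$ with entries $y^\top\tilde x_s^k/\sqrt{m|\mathcal I|}$, for $s\in\mathcal I$ and $k\in[m]$, is linear in $\xi$. So
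$$y^\top H_{\mathcal I}y/|\mathcal I|=\|\zeta\|^2=\xi^\top Q\xi$$
for some $Q\succeq0$ with $\mathrm{tr}\,Q\le1$ and $\|Q\|=\|\mathrm{Cov}\,\zeta\|$.

Entries of $\zeta$ from different agents or buffers are independent. Within a buffer, (1) bounds the covariance at lag $j$ in absolute value by $2^{-\lfloor j/t_{\rm mix}\rfloor}/(m|\mathcal I|)$. Summing along rows gives
$$\|Q\|\le\nu:=\frac{4t_{\rm mix}}{m|\mathcal I|},\qquad\|Q\|_F^2\le\nu.$$
Each diagonal block satisfies $\mathrm{tr}\,Q_{ii}\le\frac1{m|\mathcal I|}\sum_jy^\top A^j\Sigma(A^j)^\top y\le\nu$.

Consider first the independent diagonal terms $D_i=\xi_i^\top Q_{ii}\xi_i$ with $Q_{ii}\neq0$. By (i), $\mathrm Ee^{D_i/k_i}\le2$ for $k_i=4C_\mu\mathrm{tr}\,Q_{ii}$. Bernstein's inequality [22, Theorem 2.8.1] gives
$$\Pr\Big(\Big|\sum_i(D_i-\mathrm ED_i)\Big|>\frac\eta4\Big)\le2\exp\Big(-c\min\Big\{\frac{\eta^2}{\sum_ik_i^2},\frac\eta{\max_ik_i}\Big\}\Big).$$
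Since $\sum_i(\mathrm{tr}\,Q_{ii})^2\le\nu$, this is at most $2e^{-c\eta^2/(C_\mu^2\nu)}$ after adjusting $c$.

The off-diagonal part is
$$O=\sum_{i\ne j}\xi_i^\top Q_{ij}\xi_j=4\,\mathrm E_{\mathcal S}\big[\xi_{\mathcal S}^\top Q_{\mathcal S\mathcal S^c}\xi_{\mathcal S^c}\big],$$
where $\mathcal S$ is a uniformly random subset of the indices. Apply Jensen's inequality, then Assumption 2 to $\xi_{\mathcal S}$, and then (i) to $\xi_{\mathcal S^c}$. Whenever $32\lambda^2C_\mu^2\nu^2\le1$, this gives
$$\mathrm Ee^{\lambda O}\le\max_{\mathcal S}\mathrm E\exp\big(8\lambda^2C_\mu\|Q_{\mathcal S\mathcal S^c}\xi_{\mathcal S^c}\|^2\big)\le e^{16\lambda^2C_\mu^2\nu}.$$
Taking $\lambda=\pm\eta/(128C_\mu^2\nu)$ yields $\Pr(|O|>\eta/4)\le2e^{-\eta^2/(1024C_\mu^2\nu)}$.

Finally, take a union bound as $G^{1/2}y$ ranges over a $1/4$-net of the unit sphere with at most $9^d$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net.

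(iii) Normalize $y$ by $y^\top(\mathrm EH_{\mathcal I})y=1$. Then $\mathrm{Cov}\,\zeta=I/m$ and $\mathrm{tr}\,Q_{ii}\le1/m$, so the same proof applies with $\nu=1/m$. ∎

**Lemma 8.** *Let $w_1,w_2,\dots$ be finitely many vectors satisfying Assumption 2, and let $V\succ0$ be deterministic. Suppose that each $z_i$ is a function of $w_1,\dots,w_{i-1}$ and that $\sum_iz_iz_i^\top\preceq V$ almost surely. Then $\Xi=\sum_iw_iz_i^\top$ satisfies (a) and (b) of Theorem 1. Moreover, with probability at least $1-\delta$, $\|\Xi\|$ is at most the first term on the right of (3).*

*Proof.* For a fixed matrix $Q$, the sum $\langle Q,\Xi\rangle=\sum_iw_i^\top Qz_i$ is a martingale. Its conditional variances add up to
$$\sum_iz_i^\top Q^\top\Sigma Qz_i\le\mathrm{tr}(Q^\top\Sigma QV)=\mathrm{vec}(Q)^\top(V\otimes\Sigma)\,\mathrm{vec}(Q).$$
This proves (a). Successive conditioning also gives
$$\mathrm E\exp\Big(\langle Q,\Xi\rangle-\frac{C_\mu}2\sum_iz_i^\top Q^\top\Sigma Qz_i\Big)\le1. \tag{15}$$

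For Gaussian noise, (15) is an equality with $C_\mu=1$. With $\Omega$ independent of the noise, let
$$\Xi'=\Xi+\Sigma^{1/2}\Omega\Big(V-\sum_iz_iz_i^\top\Big)^{1/2}.$$
Integrating out $\Omega$ and using (15) gives $\mathrm Ee^{\langle Q,\Xi'\rangle}=e^{\mathrm{tr}(Q^\top\Sigma QV)/2}$ for all $Q$. Thus $\Xi'$ has the law of $\Sigma^{1/2}\Omega V^{1/2}$. Since $\Xi$ is the conditional mean of $\Xi'$ given the noise, Jensen's inequality proves (b).

For the tail bound, put $\alpha_1=\mathrm{tr}(\Sigma)/\|\Sigma\|$ and $\alpha_2=\mathrm{tr}(V)/\|V\|$. Let $\pi$ be the product of $\mathcal N(0,I/\alpha_1)$ and $\mathcal N(0,I/\alpha_2)$. For a fixed $\lambda>0$, define
$$h(x,y)=\lambda x^\top\Xi y-\tfrac12\lambda^2C_\mu(x^\top\Sigma x)(y^\top Vy).$$
By (15) with $Q=\lambda xy^\top$, we have $\mathrm E\int e^h\,d\pi\le1$. Hence $\int e^h\,d\pi\le1/\delta$ with probability at least $1-\delta$. On this event, Jensen's inequality gives
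$$\int h\,d\pi'\le\mathrm{KL}(\pi'\|\pi)+\log(1/\delta)$$
for every translate $\pi'$ of $\pi$.

Translate $\pi$ by the pair of leading unit singular vectors of $\Xi$. Then $\mathrm{KL}(\pi'\|\pi)=(\alpha_1+\alpha_2)/2$. Under $\pi'$, the two quadratic forms are independent, with means at most $2\|\Sigma\|$ and $2\|V\|$. Therefore
$$\lambda\|\Xi\|\le2\lambda^2C_\mu\|\Sigma\|\|V\|+\frac{\alpha_1+\alpha_2}2+\log\frac1\delta.$$
The value of $\lambda$ that optimizes the resulting bound on $\|\Xi\|$ is deterministic, and it gives the first term of (3). ∎
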